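# A Short Proof of the Regret Bounds for Hybrid Dueling Bandits, with a Corrected Saving Term

Claude

*Autonomous unpublished manuscript*

## Abstract

HybUCB-AR (He et al., 2025) uses biased offline rewards to speed up learning in a Bradley–Terry dueling bandit. We give a short, self-contained proof of its instance dependent and instance independent regret bounds. The assumptions are the original ones: independent 1-sub-Gaussian offline rewards and a valid pairwise bias bound. The proof needs one-sided concentration for the best arm only, and one inequality yields all three bounds with smaller leading constants. Two of the published bounds are false as printed, because they overstate the saving from offline data. We give counterexamples and prove these two bounds in corrected form. The third needs no correction.

## 1 Introduction

Hybrid bandit algorithms use logged data to reduce online exploration. He et al. (2025) study the case in which the log contains absolute rewards, the online feedback consists of pairwise preferences, and the two sources have different means. Their Theorem 1 bounds the regret of HybUCB-AR in three ways. We take that theorem in the explicit form derived in their Appendix C: Equation (32) for the instance dependent bound, and Sections C.7.1 and C.7.2 for the two instance independent bounds.

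We keep the algorithm and its confidence parameter, and shorten the analysis in three places.

- **One-sided concentration suffices.** The two confidence bounds of a pair add up to a quantity that does not depend on the observed outcomes. Optimism for the best arm therefore controls every played pair.
- **The saving needs no case analysis.** It follows from one use of the AM–GM inequality.
- **One inequality gives all three bounds.** They correspond to three choices of a gap threshold. The linear program in the third bound enters only through its constraints.

We do not prove the first two bounds verbatim, since both are false as printed. The bias in the saving term must be changed, and in the second bound the saving of each pair must be capped. Section 3.1 gives the exact comparison. Section 5 gives the counterexamples, which the proof does not use.

## 2 Notation and Main Result

There are $K\ge2$ arms. In an online duel, arm $i$ beats arm $j$ with probability $p_{i,j}=\sigma(\mu_i-\mu_j)$, where $\sigma(x)=1/(1+e^{-x})$. Arm 1 has the largest $\mu_i$. Before play, the learner receives a fixed number $N_i\ge0$ of 1-sub-Gaussian rewards from arm $i$, with mean $\mu_i^{\rm off}$ and sample mean $\hat\mu_i^{\rm off}$. All offline rewards and duel outcomes are drawn independently. We write $x_+=\max\{x,0\}$.

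| Notation | Meaning |
|---|---|
| $\Delta_i,\ \Delta_{\max}$ | $p_{1,i}-\frac12$, and its maximum over $i$ |
| $D_{i,j},\ \bar\Delta_{i,j}$ | $\max\{\Delta_i,\Delta_j\}$ and $(\Delta_i+\Delta_j)/2$ |
| $N_{i,j}$ | $N_iN_j/(N_i+N_j)$, or $0$ if $N_iN_j=0$ |
| $p^{\rm off}_{i,j}$ | $\sigma(\mu_i^{\rm off}-\mu_j^{\rm off})$ |
| $\hat p^{\rm off}_{i,j}$ | $\sigma(\hat\mu_i^{\rm off}-\hat\mu_j^{\rm off})$, or $\frac12$ if $N_{i,j}=0$ |
| $V_{i,j},\ V_{\max}$ | a known bound $V_{i,j}=V_{j,i}\ge\lvert p^{\rm off}_{i,j}-p_{i,j}\rvert$, and its maximum |
| $\omega_{i,j}$ | $V_{i,j}+p^{\rm off}_{i,j}-p_{i,j}$, so that $\omega_{i,j}\ge0$ and $\omega_{i,j}+\omega_{j,i}=2V_{i,j}$ |
| $T_{i,j}(t)$ | number of plays of the unordered pair $\{i,j\}$ before round $t$ |
| $W_{i,j}(t)$ | number of those plays won by $i$, with $W_{i,i}=T_{i,i}/2$ |
| $\delta_t,\ L_t,\ L$ | $1/(2K(K+1)t^2)$, $\ \log(1/\delta_t)$, and $L_T$ |
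| $P$ | $K(K+1)/2$, the number of pairs $i\le j$ |

For a weight $w\in\{0,N_{i,j}\}$, put $m=T_{i,j}(t)+w$ and
$$
U^w_{i,j}=\frac{W_{i,j}(t)+w\,(\hat p^{\rm off}_{i,j}+V_{i,j})}{m}+\sqrt{\frac{L_t}{2m}},
$$
with $U^w_{i,j}=+\infty$ if $m=0$. The two weights give the indices $\mathrm{UCB}$ and $\mathrm{UCB}^{\rm hyb}$ of He et al. Let $U_{i,j}$ be the smaller of the two.

**Algorithm 1 (HybUCB-AR).** In round $t$:

1. Form the candidate set $\mathcal C_t=\{i: U_{i,j}\ge\frac12\text{ for all }j\}$.
2. Play a pair $(x_t,y_t)$ that maximizes $U_{x,y}$ over $\mathcal C_t\times\mathcal C_t$.

Ties and the case $\mathcal C_t=\emptyset$ may be handled arbitrarily. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\bar\Delta_{x_t,y_t}$.

For $i\le j$, define
$$
b_{i,j}=\begin{cases}\omega_{j,1}/2,& i=1,\\ V_{i,j},& i>1,\end{cases}
\qquad
\mathrm{Saving}_{i,j}=N_{i,j}\Big(1-\frac{4b_{i,j}}{D_{i,j}}\Big)_+,
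$$
with $\mathrm{Saving}_{i,j}=0$ if $D_{i,j}=0$. Note that $b_{i,j}\le V_{i,j}$ for every pair. Let $\tau_*$, which is at least $T/P$, be the value of the linear program
$$
\max\ \tau\quad\text{s.t.}\quad \tau\le t_{i,j}+N_{i,j},\ \ t_{i,j}\ge0\ \ (i\le j),\qquad\sum_{i\le j}t_{i,j}=T.
$$

**Theorem 1.** *In the setting above, for every $T\ge1$, Algorithm 1 has $\mathrm{Reg}(T)-\frac{\pi^2}{6}\Delta_{\max}$ at most each of the following.*

*(a) Instance dependent bound:*
$$
\sum_{i\le j:\ D_{i,j}>0}\bar\Delta_{i,j}\Big(\frac{3L}{D_{i,j}^2}-\mathrm{Saving}_{i,j}\Big)_+. \tag{1}
$$

*(b) Instance independent bounds:*
$$
2\sqrt{3PLT}-\sum_{i\le j}\min\Big\{\bar\Delta_{i,j}\,\mathrm{Saving}_{i,j},\ \sqrt{3LT/P}\Big\}, \tag{2}
$$
$$
\Big(2\sqrt{3L/\tau_*}+4V_{\max}\Big)T. \tag{3}
$$

## 3 Comparisons with Existing Works

### 3.1 Comparison with He et al. (2025)

**The statements.** Their Equation (32) is (1) with $8$ in place of $3$ and $\omega_{i,j}$ in place of $b_{i,j}$, and has the same additive term. The discrepancy in the bias comes from the hybrid case of their Lemma 4. That argument uses both orders of a pair and so produces $\omega_{i,j}+\omega_{j,i}=2V_{i,j}$, but the result is written as $2\omega_{i,j}$.

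Since $b_{i,j}\le V_{i,j}$, bound (1) always implies their bound with $V_{i,j}$ or $\max\{\omega_{i,j},\omega_{j,i}\}$ as the bias. It implies the printed bound whenever $b_{i,j}\le\omega_{i,j}$ for all $i\le j$, which includes unbiased offline data.

Their Section C.7.1, with a dropped factor $T$ restored under the root, gives
$$
2\sqrt{8PLT}-\sum_{i\le j}\bar\Delta_{i,j}\min\big\{\mathrm{Saving}_{i,j},\ 8L/D_{i,j}^2\big\}, \tag{4}
$$
again with $\omega_{i,j}$ as the bias. This can be arbitrarily negative. Bound (2) implies (4) with the corrected bias once the sum is restricted to pairs above their gap threshold (Remark 1).

Their Section C.7.2 gives $(16\sqrt{L/\tau_*}+4V_{\max})T$ on the good event. Bound (3) improves the constant $16$ to $2\sqrt3$.

**The proofs.** The following parts of the original proof are no longer needed:

- the sub-Gaussian calculus for Lipschitz maps (their Lemmas 1 and 10);
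- two-sided confidence intervals for all pairs (Lemma 3);
- the exact solution of a quadratic and its three regimes (Lemma 5);
- the integer allocation problem and the sum of confidence radii (Lemma 7 and Section C.7.2).

Our Lemma 1 also handles two points that their Lemma 3 passes over. The count $T_{i,j}(t)$ is random, and $\hat p^{\rm off}_{i,j}$ need not have mean $p^{\rm off}_{i,j}$. We know of no other proof of their theorem.

### 3.2 Comparison with Cheung and Lyu (2024)

Cheung and Lyu introduced, for reward feedback, the minimum of an online and a hybrid index, the quantity $\omega$, and the linear program. Section C.7.2 of He et al. adapts their analysis of that program. Here (3) is instead read off from the inequality that gives (1).

For unbiased rewards, a saving term appears in Shivaswamy and Joachims (2012), and Sentenac et al. (2025) give minimax bounds in terms of the offline sample sizes. Biased offline data are also studied for combinatorial bandits (Zhou et al., 2025) and Thompson sampling (Li et al., 2026).

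### 3.3 Comparison with Zoghi et al. (2014) and Saha (2021)

The relation between the two indices of a pair is used in the analysis of RUCB (Zoghi et al., 2014). Charging the regret of a round to the confidence width of the played pair is the idea behind the most-informative-pair rule of Saha (2021). Lemma 2 applies these ideas to the hybrid index.

The blocking argument in Lemma 1 is standard peeling, as in Garivier and Moulines (2011). Splitting the regret at a gap threshold is also standard (Lattimore and Szepesvári, 2020, Theorem 7.2).

## 4 Proof of Theorem 1

The only external results used are Hoeffding's lemma and Ville's inequality, stated in Section 6.

### 4.1 Good Event and Its Probability

Let $\mathcal E_t$ be the event that, in round $t$,
$$
U^w_{1,j}\ \ge\ p_{1,j}+\frac{w\,\omega_{1,j}}{m} \tag{5}
$$
for every $j\ne1$ and every $w\in\{0,N_{1,j}\}$ with $m=T_{1,j}(t)+w>0$. Call round $t$ *good* if $\mathcal E_t$ holds.

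**Lemma 1.** $\sum_{t\ge1}\Pr(\mathcal E_t^c)\le\pi^2/6$.

*Proof.* Fix $t$, $j$ and $w$. Draw in advance the i.i.d. indicators $Y_1,Y_2,\dots$ that arm 1 wins its successive duels with $j$, and set
$$
S_n=w\,(p^{\rm off}_{1,j}-\hat p^{\rm off}_{1,j})+\sum_{k\le n}(p_{1,j}-Y_k).
$$
If (5) fails, then $S_n>\sqrt{(n+w)L_t/2}$ for $n=T_{1,j}(t)<t$.

For $\lambda>0$, Hoeffding's lemma shows that $M_n=\exp(\lambda S_n-\lambda^2(n+w)/8)$ is a supermartingale. If $w=0$, then $M_0=1$. If $w>0$, the error $G=(\mu_1^{\rm off}-\mu_j^{\rm off})-(\hat\mu_1^{\rm off}-\hat\mu_j^{\rm off})$ satisfies $\mathbb Ee^{sG}\le e^{s^2/(2w)}$. Since $\sigma$ is increasing and $\frac14$-Lipschitz, $S_0\le wG_+/4$. Hence $\mathbb Ee^{\lambda S_0}\le1+e^{\lambda^2w/32}$, and $\mathbb EM_0\le2$.

Group the integers $0\le n<t$ with $n+w>0$ by the value of $\lfloor\log_3(n+1)\rfloor$. There are at most $1+\log t$ groups. Because $w=0$ or $w\ge\frac12$, the values of $n+w$ in one group lie in an interval $[m_0,4m_0]$ with $m_0>0$. For this group take $\lambda=\frac23\sqrt{8L_t/m_0}$. A failure at $n$ then gives
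$$
\log M_n\ge(2u-u^2)L_t\ge\tfrac89L_t,\qquad\text{where } u=\tfrac23\sqrt{(n+w)/m_0}\in[\tfrac23,\tfrac43].
$$
Ville's inequality and a union bound over the groups, $w$ and $j$ give
$$
\Pr(\mathcal E_t^c)\le3(K-1)(1+\log t)\,\delta_t^{8/9}.
$$

It remains to sum over $t$. The number $c=2K(K+1)$ is at least $12(K-1)$ and at least $2(K-1)^2$, so $c^{8/9}\ge12^{7/9}2^{1/9}(K-1)>7.4(K-1)$. Comparison with an integral gives $\sum_t(1+\log t)t^{-16/9}\le1+\frac97+\frac{81}{49}<4$. The total is below $12/7.4<\pi^2/6$. ∎

### 4.2 Property of Algorithm 1

**Lemma 2.** *Suppose a pair $i\le j$ with $D_{i,j}>0$ is played, in either order, in a good round $t$. Then for each $w\in\{0,N_{i,j}\}$ with $m=T_{i,j}(t)+w>0$,*
$$
D_{i,j}\le\sqrt{\frac{2L_t}{m}}+\frac{2w\,b_{i,j}}{m}.
$$

*Proof.* Since $W_{i,j}+W_{j,i}=T_{i,j}$ and $\hat p^{\rm off}_{i,j}+\hat p^{\rm off}_{j,i}=1$,
$$
U^w_{i,j}+U^w_{j,i}-1=\sqrt{\frac{2L_t}{m}}+\frac{2wV_{i,j}}{m}. \tag{6}
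$$
By (5) and $U_{1,1}\ge\frac12$, we have $U_{1,k}\ge\frac12+\Delta_k$ for every $k$. In particular, $1\in\mathcal C_t$. If $(x,y)$ is the played ordered pair, then $(1,x)$ and $(1,y)$ were also available, and $y\in\mathcal C_t$. Therefore
$$
U^w_{x,y}\ge U_{x,y}\ge\max\{U_{1,x},U_{1,y}\}\ge\tfrac12+D_{i,j},\qquad U^w_{y,x}\ge\tfrac12. \tag{7}
$$
Adding these and using (6) proves the claim for $i>1$. For $i=1$, add (5) to $U^w_{j,1}\ge\frac12$ instead, and use (6) with $2V_{1,j}-\omega_{1,j}=\omega_{j,1}$. ∎

The lemma also holds under the RUCB convention $U_{i,i}=\frac12$, since (7) then rules out $x=y$.

### 4.3 Proof of the Instance Dependent Regret Upper Bound

Fix a pair $i\le j$ with $D=D_{i,j}>0$, and a good round $t$ in which it is played. Lemma 2 and AM–GM give
$$
mD\le\sqrt{2Lm}+2wb_{i,j}\le\frac{mD}{2}+\frac LD+2wb_{i,j},
$$
which also holds when $m=0$. Substituting $m=T_{i,j}(t)+w$ yields $T_{i,j}(t)\le 2L/D^2-w(1-4b_{i,j}/D)$. The better of the two weights gives
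$$
T_{i,j}(t)\le\frac{2L}{D^2}-\mathrm{Saving}_{i,j}.
$$
Different plays of the pair have different counts $T_{i,j}(t)\in\{0,1,\dots\}$, and $1\le L/D^2$. So the pair is played in at most $(3L/D^2-\mathrm{Saving}_{i,j})_+$ good rounds.

Now fix any $\varepsilon\ge0$. Pairs with $D_{i,j}\le\varepsilon$ cost at most $\varepsilon T$ in total. By Lemma 1, rounds that are not good cost at most $\frac{\pi^2}{6}\Delta_{\max}$ in expectation. Thus
$$
\mathrm{Reg}(T)-\frac{\pi^2}{6}\Delta_{\max}\ \le\ \varepsilon T+\sum_{i\le j:\ D_{i,j}>\varepsilon}\bar\Delta_{i,j}\Big(\frac{3L}{D_{i,j}^2}-\mathrm{Saving}_{i,j}\Big)_+. \tag{8}
$$
Taking $\varepsilon=0$ gives (1). ∎

### 4.4 Proof of the Instance Independent Regret Upper Bounds

Both bounds follow from (8) and $\bar\Delta_{i,j}\le D_{i,j}$.

**Analysis 1.** Let $h=\sqrt{3LT/P}$ and $\varepsilon=3L/h$, so that $\varepsilon T=Ph$. The right side of (8) is at most
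$$
Ph+\sum_{i\le j}\big(h-\bar\Delta_{i,j}\,\mathrm{Saving}_{i,j}\big)_+, \tag{9}
$$
which equals (2).

**Analysis 2.** Let $(\tau_*,t_{i,j})$ solve the linear program. Put $\rho=\sqrt{3L/\tau_*}$ and $\varepsilon=\rho+4V_{\max}$. Each summand in (8) is at most
$$
\Big(\frac{3L}{D_{i,j}}-N_{i,j}(D_{i,j}-4b_{i,j})\Big)_+\le\Big(\frac{3L}{\rho}-N_{i,j}\rho\Big)_+=\rho\,(\tau_*-N_{i,j})_+\le\rho\,t_{i,j}.
$$
The right side of (8) is therefore at most $\varepsilon T+\rho T$, which is (3). ∎

## 5 Saving: Why the Corrections Are Needed

The first example shows that no policy satisfies the printed instance dependent bound.

**Proposition 1.** *For all $T,N_1,N_2$ and every policy, there is a two-armed instance with a valid pairwise bias bound such that $\Delta_2=1/(8\sqrt T)$, $\omega_{1,2}=\omega_{2,2}=0$ and $\mathrm{Reg}(T)\ge\sqrt T/32$.*

*Proof.* Let $\Delta=1/(8\sqrt T)$ and call the arms $A$ and $B$. Give both arms standard normal offline rewards. Set $V_{A,B}=\Delta$ and $V_{A,A}=V_{B,B}=0$, and consider the two instances $p_{A,B}=\frac12\pm\Delta$. In each, labelling the better arm 1 gives $\omega_{1,2}=\Delta+\frac12-(\frac12+\Delta)=0$ and $\omega_{2,2}=0$.

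The offline data have the same law in both instances. Each duel adds at most $4\Delta^2/(\frac14-\Delta^2)\le1/(2T)$ to the KL divergence between the two histories. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Let $F\in[0,1]$ be the fraction of the $2T$ selected arms that equal $B$. The two regrets sum to
$$
\Delta T\,(\mathbb E_+F+1-\mathbb E_-F)\ge\Delta T/2,
$$
so one of them is at least $\Delta T/4=\sqrt T/32$. ∎

With $\omega_{i,j}$ as the bias and $N_1,N_2$ large, every summand of the printed bound vanishes on these instances. It would then give $\mathrm{Reg}(T)\le\pi^2\Delta/6$. This fails for large $T$, whatever the absolute constants.

Reversing the subscripts repairs the bound for pairs that contain the best arm, by Theorem 1. It does not repair it for the other pairs.

**Proposition 2.** *Let $K\ge2$ and $N\ge1$ be integers, and let $T=K(K-1)/2$. There is an instance with a valid pairwise bias bound, all $N_{i,j}=N$, $\Delta_j=\frac14$ for $j>1$, and $\omega_{j,i}=0$ for $1<i\le j$, on which Algorithm 1 has regret $(K-1)^2/8$.*

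*Proof.* Take $\mu_1=\log3$ and $\mu_j=0$ for $j>1$. Give arm $i$ exactly $2N$ offline rewards, all equal to $-iR$ for a large constant $R$. Set $V_{i,j}=\lvert p^{\rm off}_{i,j}-\frac12\rvert$. This bound is valid for $R\ge\log3$ and gives the stated values of $\omega$. The quantity $\hat p^{\rm off}_{i,j}+V_{i,j}$ equals $\frac12$ for $i\ge j$. For $i<j$ it increases to $\frac32$ as $R\to\infty$.

Suppose no pair has been played twice before round $t$. Then every online index exceeds $\frac12$, and every hybrid index is at least $\frac12-\frac1{2m}+\sqrt{L_t/(2m)}\ge\frac12$. So all arms are candidates. For $R$ large in terms of $N$, every unplayed pair $i<j$ has
$$
U_{i,j}>\frac32-\frac1{2N+2}+\sqrt{\frac{L_t}{2N}},
$$
while every other ordered pair has index at most this value.

Hence the first $T$ rounds play each pair $i<j$ exactly once. The regret is $\sum_{i<j}\bar\Delta_{i,j}=(K-1)^2/8$. ∎

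With $\omega_{j,i}$ as the bias and $N$ large, bound (1) would be $O(K\log K)$ on this instance. Reversing the labels $2,\dots,K$ rules out $\omega_{i,j}$ in the same way. For two suboptimal arms, then, neither $\omega_{i,j}$ nor $\omega_{j,i}$ is a valid bias in general, whereas their average $V_{i,j}$ is.

**Remark 1.** Bound (4) fails even without bias. Fix $T$, and take $K=2$, unbiased offline data and $V=0$. Let $\Delta_2\to0$ with $N_1=N_2\ge16L/\Delta_2^2$. The subtracted sum is at least $4L/\Delta_2$, so (4) tends to $-\infty$.

With the corrected bias, (4) becomes valid when its sum is restricted to pairs with $D_{i,j}\ge\sqrt{8PL/T}$, the threshold used by He et al. Indeed, (9) increases with $h$, so we may raise $h$ to $\sqrt{8LT/P}$. Every such pair then satisfies $8L\bar\Delta_{i,j}/D_{i,j}^2\le h$, and the restricted form of (4) follows.

## 6 Useful Lemmas

**Lemma 3 (Hoeffding, 1963).** *If $Y\in[0,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for every real $\lambda$.*

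**Lemma 4 (Ville, 1939).** *If $(M_n)_{n\ge0}$ is a nonnegative supermartingale, then $\Pr(\exists n: M_n\ge x)\le\mathbb EM_0/x$ for every $x>0$.*

The next facts are used only in Proposition 1.

**Lemma 5 (see Lattimore and Szepesvári, 2020, Chapters 14 and 15).**

1. *$\mathrm{KL}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$ for $q\in(0,1)$.*
2. *For a fixed policy, the KL divergence between the histories of two bandit instances is the expected sum of the divergences of the observations taken.*
3. *Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).*
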